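# Optimal Regret in Gaussian Process Bandit Optimization under Heavy-tailed Noise Can Require Exponentially Many Acquisition Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian process (GP) bandit optimization when each action has a fixed reward distribution with a bounded $(1+\epsilon)$-th moment. We ask whether optimal regret is attainable by algorithms that access the domain by maximizing acquisition functions. First, we give an exponential-time algorithm that improves the known kernel-independent exponent of the information gain $\gamma_T$ for every $\epsilon\in(0,1)$. For $\epsilon\ge3/5$ its regret is $\tilde O(\gamma_T^{2\epsilon/(1+\epsilon)}T^{1/(1+\epsilon)})$, which is optimal for the linear kernel. Second, for the linear kernel on worst-case domains in $\mathbb R^d$, we prove a regret lower bound in terms of the number of maximizations, valid for arbitrary acquisition functions. It follows that, for $3/5\le\epsilon<1$ and sufficiently large horizons polynomial in $d$, minimax regret up to logarithmic factors takes $\exp(\tilde\Theta(d))$ maximizations. Under finite variance, one per round is known to suffice.

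## 1 Introduction

GP bandit optimization searches for the maximum of an unknown function through noisy evaluations. Nearly all of its algorithms fit a surrogate, form an acquisition function, and evaluate a maximizer of that function. This maximization is their only access to the domain, which is why they can be used on domains too large to list.

When the noise has only a $(1+\epsilon)$-th moment, Chowdhury and Gopalan [5] obtain regret $\tilde O(\gamma_TT^{1/(1+\epsilon)})$ in this way. Park and Lee [12] propose two cheaper acquisition rules for the same rate, based on query-dependent truncation and on the median of means. That rate is not optimal. For the linear kernel in dimension $d$, where $\gamma_T=\tilde O(d)$, Tajdini, Scarlett and Jamieson [17] lower the exponent of $d$ to $\frac{1+3\epsilon}{2(1+\epsilon)}$. They prove a lower bound with exponent $\frac{2\epsilon}{1+\epsilon}$ and conjecture that it is tight.

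The aim of [12] is low regret at low computational cost, so it is natural to ask whether a better acquisition rule could reach the optimum. We show that in general none can. Throughout, the noise law may depend arbitrarily on the action but does not change over time. Our contributions are as follows.

- **An upper bound.** For every continuous kernel bounded by one on a compact domain, and every $\epsilon\in(0,1]$, an exponential-time algorithm has regret $\tilde O(\gamma_T^{\kappa}T^{1/(1+\epsilon)})$ (for $\gamma_T\ge1$), where
$$\kappa=\max\Big\{\frac{2\epsilon}{1+\epsilon},\ \frac12+\frac{2\epsilon}{3(1+\epsilon)}\Big\}.\tag{1}$$
For $\epsilon\ge3/5$ this proves the conjecture of [17] for fixed reward distributions.
- **A lower bound for all acquisition rules.** Take the linear kernel, $\epsilon<1$ and $T\ge d^{(1+\epsilon)/\epsilon}$. Every algorithm making at most $e^{\ell}$ maximizations, where $d^{(1-\epsilon)/2}\ln T\le\ell\le cd$ for a small constant $c$, has on some domain regret
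$$\Omega\Big(d^{\frac{2\epsilon}{1+\epsilon}}\,T^{\frac1{1+\epsilon}}\,(d/\ell)^{\left(\frac{1-\epsilon}{1+\epsilon}\right)^2}\Big).$$
- **The cost of optimality.** For $3/5\le\epsilon<1$ and such horizons polynomial in $d$, optimal worst-case regret takes $\exp(\tilde\Theta(d))$ maximizations. This is the cost of listing a net of the domain.

For example, at $\epsilon=3/5$ the exponent of $d$ is $1$ in [5, 12] and $7/8$ in [17]. We show that the minimax exponent is $3/4$, and that polynomially many maximizations cannot go below $4/5$.

## 2 Related Work

Srinivas et al. [15] introduced GP-UCB and its analysis through $\gamma_T$. Ma and Scarlett [10] give a recent general lower bound under light-tailed noise. Bubeck et al. [3] brought truncation and the median of means to bandits, and these were extended to linear rewards in [14] and to kernels in [5, 12]. The closest work on rates is [17], which builds on the robust experimental design of [4]. Optimal rates for random-design regression without a variance appear in [16].

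Truncating rewards makes the model misspecified. Extrapolation can amplify misspecification by $\sqrt d$ [9], although less for some kernels [11]. We reduce this amplification by learning a design on which the truncation bias nearly cancels.

Several of our tools are borrowed. The linearization in Lemma 8 is Pisier's argument for the $K$-convexity bound [13]. Algorithm 1 combines the random-iterate analysis of nonconvex stochastic descent [7] with a shrinking Gaussian, as in stochastic localization [6]. Chaining of robust estimators appears in [2], and phased elimination in [9]. Lower bounds that hide part of an instance from an oracle are known for volume computation [1] and online learning [8]. Ours lets the oracle maximize any function.

## 3 Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $k$ be a continuous kernel with $k(x,x)\le1$ on $\mathcal X$. Write $\mathcal H$ for its reproducing kernel Hilbert space and $\phi$ for its feature map. In round $t$ the learner plays $x_t$ and observes $y_t$. The regret is $\mathcal R_T=\sum_{t\le T}(\max_{\mathcal X}f-f(x_t))$.

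**Assumption 1** (Boundedness). *$\|f\|_{\mathcal H}\le B$.*

**Assumption 2** (Fixed heavy-tailed reward distributions). *Each $x$ has a law $P_x$ with mean $f(x)$ and $(1+\epsilon)$-th absolute central moment at most $\nu$. Given $x_t$ and the past, $y_t$ has law $P_{x_t}$.*

This is the model of [3]. It is more restrictive than the martingale assumption of [12], and our upper bound uses the difference.

**Definition 1** (Acquisition algorithm). *The algorithm knows $k,T,\epsilon,B,\nu$ and accesses $\mathcal X$ through calls. In a call it submits any function $F$ that attains its maximum on $\mathcal X$ and receives a maximizer, with ties broken lexicographically. It may play any point it has received. Its computation and randomness are unlimited.*

UCB, Thompson sampling, expected improvement and the algorithms of [5, 12] make one call per round.

Let $\gamma_T=\sup\frac12\ln\det(I+K_T)$, where $K_T$ ranges over kernel matrices of $T$ points, with repetitions allowed. Put
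$$p=1+\epsilon,\qquad q=(1+\epsilon)/\epsilon .$$
Constants depend only on $\epsilon$, and $\tilde O$ also hides powers of $\ln T$. The letter $Z$ denotes a standard Gaussian vector. A set is $r$-separated if its pairwise distances exceed $r$.

## 4 Algorithms

Divide the rewards by $B+\nu^{1/p}$, so that $\|f\|_{\mathcal H}\le1$ and $\mathbb E|y|^p\le1$. Let $D\ge\max\{2,3\gamma_T\}$ be a known integer. We may assume that $T$ is large and $D^{\kappa q}\le T$, since otherwise Theorem 5 is trivial. Fix a tolerance $\zeta=T^{-C_0}$ with $C_0$ large.

Playing $x$ *at level* $\delta$ means recording $y\mathbb 1\{|y|\le\delta^{1-q}\}$. Let $g_\delta(x)$ be the mean of this record. The moment bound gives
$$|g_\delta(x)-f(x)|\le\delta,\qquad \mathbb E\big[y^2\mathbb 1\{|y|\le\delta^{1-q}\}\big]\le\delta^{2-q}.\tag{2}$$
A larger $\delta$ thus gives less variance and more bias.

A *mixed action* on a finite set $N\subset\mathcal X$ is a vector $\pi\in\mathbb R^N$ with $\|\pi\|_1\le1$. To play it, draw $a$ with probability $|\pi(a)|$ and multiply the record by the sign of $\pi(a)$. With the remaining probability, record zero without playing. For any function $e$ on $N$, write $e(\pi)=\sum_a\pi(a)e(a)$. The bounds (2) extend to mixed actions.

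**Definition 2** (Chart). *A chart of dimension $n$ and entropy $m\ge2$ consists of a set $N$ of size $\lceil e^m\rceil$, a measurable family $(\pi_z)_{z\in\mathbb R^n}$ of mixed actions on $N$, a linear map $\Gamma:\mathbb R^n\to\mathcal H$ with $\|\Gamma\|_{\rm HS}\le1$, and a closed symmetric convex set $\mathcal C\subset\mathbb R^n$, such that*

- *(C1) $\mathbb P(Z\notin\mathcal C)\le\zeta$;*
- *(C2) $\|\phi(\pi_z)-\Gamma z\|\le\zeta$ for all $z\in2\mathcal C$;*
- *(C3) $\|\mathbb E[Z\,e(\pi_Z)]\|^2\le8m/n$ for all $e:N\to[-1,1]$.*

**Calibration.** On a chart, $f(\pi_z)$ is almost linear in $z$. Algorithm 1 looks for a Gaussian distribution of $z$ under which the bias has almost no linear component.

For a state $\omega=(u,s)$ and a function $\varphi$, define
$$\varphi^\omega(z)=\frac{\varphi(u+sz)-\varphi(u-sz)}{2s}.$$
With $\delta_j$ and $\Lambda$ as in Algorithm 1, let
$$\varphi_j(z)=\delta_j+(g_{\delta_j}-f)(\pi_z)+\Lambda\delta_j\mathbb 1\{j\ge1,\ z\notin\mathcal C\}.$$
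Let $\hat\varphi_j(z)$ be the same expression with its middle term replaced by the average of $\lceil4\delta_j^{-q}\ln(1/\zeta)\rceil$ fresh plays of $\pi_z$ at level $\delta_j$.

> **Algorithm 1** Calibration
>
> **Input:** a chart and levels $\delta_*\le\delta$.
>
> **Initialization:** Set $\beta=\delta_*\sqrt{8m/n}$. Let $L\ge0$ be the least integer with $2^{-L}\delta\le\max\{\delta_*,\beta\}$. Set $\delta_j=2^{j-L}\delta$, $\Lambda=400L^2$ and $\omega_0=(0,1)$.
>
> **For** $j=1,\dots,L$:
> 1. Set $r=r_j=1/\lceil24\Lambda L\delta_j^2/\beta^2\rceil$ and $\omega=(u,s)=(0,1)$.
> 2. Repeat $r^{-2}$ times:
>    - Store $\omega$, draw $Z$, and compute $\hat h=\big(\hat\varphi_j^{\omega}(Z)-\hat\varphi_{j-1}^{\omega_{j-1}}(Z)\big)/(2\Lambda\delta_j)$.
>    - Draw $\xi\in\{\pm1\}$ with mean equal to $\hat h$ clipped to $[-1,1]$.
>    - Set $u\leftarrow u-\xi rsZ$, then $s\leftarrow s\sqrt{1-r^2}$. If $u\notin\mathcal C$, restart the algorithm.
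> 3. Choose $\omega_j$ among the states stored in this stage, with probability proportional to $s$.
>
> **Output:** $(u,s)=\omega_L$ and $o=\Lambda\delta s^{-1}\mathbb E_Z[Z\mathbb 1\{u+sZ\notin\mathcal C\}]$.

**Lemma 3** (Bias of Algorithm 1). *Let Assumptions 1 and 2 hold, $n\le T$ and $T^{-1/2}\le\delta_*\le\delta\le1$. The output has $u\in\mathcal C$ and $s\in[\frac12,1]$, and*
$$b=o+s^{-1}\mathbb E_Z\big[Z\,(g_\delta-f)(\pi_{u+sZ})\big]$$
*satisfies $\mathbb E\|b\|^2\le7\beta^2$. The expected number of rounds is $\tilde O(\beta^{-4}\max\{\delta_*^{4-q},\delta^{4-q}\})$.*

*Proof sketch.* The contributions of $f$ to the two terms of $\hat h$ cancel. Stage $j$ therefore descends on the smoothed bias, using the previous stage as a reference. By Assumption 2 the bias is one fixed bounded function. It cannot keep decreasing, so its slope is small at a typical iterate. Appendix A gives the full proof.

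**Calibrated phased elimination.** For large constants $C_1,C_2$, put
$$R=C_1\sqrt D\ln^2T,\qquad \Delta_{\min}=C_2R\ln T/\sqrt T .$$

> **Algorithm 2** Calibrated phased elimination (stopped after $T$ rounds)
>
> 1. By farthest-point calls, build a maximal $5\sqrt{D/T}$-separated set $A\subset\mathcal X$ for the distance $\|\phi(x)-\phi(x')\|$.
> 2. For $\Delta=1,\frac12,\frac14,\dots$ while $\Delta\ge\Delta_{\min}$: compute $\hat f$ on $A$ by the routine of Appendix B.3, and delete every $x$ with $\hat f(x)<\max_A\hat f-2\Delta$.
> 3. Play any remaining action.

**Lemma 4** (Confidence interval of Algorithm 2). *Let Assumptions 1 and 2 hold, $|A|\le T^D$ and $\Delta\in[\Delta_{\min},1]$. The routine plays only actions in $A$, uses $\tilde O(D^{\kappa q}\Delta^{-q})$ rounds, and achieves $\max_A|\hat f-f|\le\Delta$ with probability at least $1-T^{-2}$.*

*Proof sketch.* If $A$ contains $e^m$ points that the current design distinguishes poorly, Sudakov's inequality yields an informative chart on them. We calibrate that chart and add it to the design. A determinant argument shows that this soon stops, leaving a cover of $A$ of size $e^m$. We then chain over $m$, using a larger truncation level $\delta$ for larger $m$. Appendix B gives the full proof.

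**Theorem 5** (Cumulative regret bound of Algorithm 2). *Let Assumptions 1 and 2 hold with $\epsilon\in(0,1]$, and let $D\ge\max\{2,3\gamma_T\}$. Algorithm 2 makes at most $T^D+1$ calls and, with $\kappa$ as in (1), satisfies*
$$\mathbb E\mathcal R_T=\tilde O\big((B+\nu^{1/p})\,D^\kappa\,T^{1/p}\big).$$

**Computational complexity.** After step 1, the algorithm needs only the kernel matrix of $A$ and Gaussian integrals determined by it. Step 1 is exponential. The next section shows that such a cost can be necessary.

## 5 Lower Bound

In this section $k(x,x')=\langle x,x'\rangle$, the domain lies in the unit ball of $\mathbb R^d$, and $B=\nu=1$.

**Theorem 6** (Regret with a limited number of calls). *For each $\epsilon\in(0,1)$ there is $c>0$ with the following property. Let $d\ge2$, $T\ge d^q$ and*
$$\ell=\max\{\ln Q,\ d^{(1-\epsilon)/2}\ln T\}\le cd .$$
*For every acquisition algorithm making at most $Q$ calls, there are a finite domain and an instance satisfying Assumptions 1 and 2 on which*
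$$\mathbb E\mathcal R_T\ge c\,d^{2/q}\,T^{1/p}\,(d/\ell)^{(1-2/q)^2}.$$

*Proof sketch.* The domain consists of small balls around many random centres, together with one optimal action. Until the learner has substantial information, almost every ball contains a point that looks like a posterior sample of the optimal action. No acquisition function can then single that action out. Information arrives slowly because the balls are small and the centres are too few to correlate strongly with the posterior mean. Appendix C gives the full proof.

**Corollary 7.** *Fix $a>q$, let $T=\lceil d^a\rceil$, and let $d\to\infty$. Consider worst-case regret over the domains above and instances satisfying Assumptions 1 and 2.*

1. *For $3/5\le\epsilon<1$, the minimax regret is $\tilde\Theta(d^{2/q}T^{1/p})$. To attain it up to logarithmic factors, $\exp(\tilde O(d))$ calls suffice and $\exp(\tilde\Omega(d))$ are necessary.*
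2. *For $0<\epsilon<1$, making at most $\exp(d^{(1-\epsilon)/2})$ calls forces regret $\tilde\Omega(d^{(1+\epsilon)/2}T^{1/p})$. For $\epsilon>1/3$, this exceeds the minimax regret by a positive power of $d$.*

*Proof.* Theorem 5 applies with $D=O(d\ln T)$, and $\kappa=2/q$ when $\epsilon\ge3/5$. Theorem 1 of [17] gives regret $\Omega(d^{2/q}T^{1/p})$ for $T\ge4^qd^2$, even on a known domain. Its instances have fixed reward laws and meet our normalization after rescaling.

If an algorithm attains this rate up to logarithms, Theorem 6 forces $\ell=\tilde\Omega(d)$, and hence $\ln Q=\tilde\Omega(d)$. For part 2, take $\ell=d^{(1-\epsilon)/2}\ln T$, and note that $\kappa<(1+\epsilon)/2$ for $1/3<\epsilon<1$. □

At $\epsilon=1$ there is no such gap, since one call per round gives the optimal $\tilde O(d\sqrt T)$ [5, 14].

## 6 Conclusion

For fixed reward distributions and $3/5\le\epsilon<1$, we determined the worst-case regret for the linear kernel and showed that attaining it takes exponentially many acquisition steps. We do not prove that Theorem 5 is tight for $\epsilon<3/5$, or that Theorem 6 is tight for smaller numbers of calls. The lower bound concerns worst-case domains accessed as in Definition 1. It does not apply to a Matérn or squared exponential kernel on a known low-dimensional cube.

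## References

[1] I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete & Computational Geometry*, 1987.

[2] D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. Preprint, 2025.

[3] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 2013.

[4] R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.

[5] S. R. Chowdhury and A. Gopalan. Bayesian optimization under heavy-tailed payoffs. *NeurIPS*, 2019.

[6] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 2013.

[7] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

[8] E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.

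[9] T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

[10] C. Ma and J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

[11] D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

[12] H. Park and K. Lee. Contextually adaptive algorithms for Gaussian process bandit optimization under heavy-tailed noise. doi:10.5281/zenodo.13345239, 2024.

[13] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[14] H. Shao, X. Yu, I. King, and M. R. Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. *NeurIPS*, 2018.

[15] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

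[16] A. Tajdini, J. C. H. Lee, J. Scarlett, and K. Jamieson. Optimal linear regression without a variance. arXiv:2611.27983, 2026.

[17] A. Tajdini, J. Scarlett, and K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775, 2025.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proof of Lemma 3 regarding Algorithm 1

By (C3) and Bessel's inequality,
$$\|\mathbb E[Z\varphi_0(Z)]\|\le\delta_0\min\{\beta/\delta_*,1\}\le\beta.\tag{3}$$
This settles $L=0$, so let $L\ge1$. For $j\ge1$ we have $\delta_j>\max\{\delta_*,\beta\}$, and hence $1/r_j\le48\Lambda L\delta_j^2/\beta^2$. Throughout, $0\le\varphi_j\le(\Lambda+2)\delta_j$ and $s\ge(1-r^2)^{1/(2r^2)}\ge\frac12$.

The Ornstein–Uhlenbeck operator $U_r\psi(z)=\mathbb E\psi(rz+\sqrt{1-r^2}Z)$ multiplies the Hermite component of degree $i$ by $r^i$. On odd functions define
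$$\langle F,G\rangle_r=r^{-1}\mathbb E[F(Z)U_rG(Z)].$$
This is an inner product. Its norm is nondecreasing in $r$ and satisfies $\|F\|_r\ge\|\mathbb E[ZF(Z)]\|$. By (3),
$$\|\varphi_0^{\omega_0}\|_{r_1}^2\le\beta^2+r_1^2\delta_0^2\le2\beta^2.$$

**An ideal process.** First suppose that there are no restarts and that, in stage $j$, the sign $\xi$ has conditional mean
$$h(Z)=\frac{F(Z)-G(Z)}{H},\qquad F=\varphi_j^\omega,\quad G=\varphi_{j-1}^{\omega_{j-1}},\quad H=2\Lambda\delta_j .$$
This is possible because $|h|\le1.5(\Lambda+2)/(2\Lambda)\le0.76$.

Let $J(\omega)=\mathbb E_Z\varphi_j(u+sZ)\ge0$. By (C1), its initial value is at most $3\delta_j$. The function $\psi(z)=\varphi_j(u+sz)$ has odd part $sF$, and the next state $\omega'$ has $J(\omega')=U_r\psi(-\xi Z)$. Averaging over $Z$ and $\xi$ gives
$$\mathbb E[J(\omega')\mid\text{past}]=J(\omega)-\frac{sr}{H}\langle F-G,F\rangle_r\le J(\omega)-\frac{sr}{2H}\big(\|F\|_r^2-\|G\|_r^2\big).\tag{4}$$
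Sum (4) over the stage. The values of $s$ are deterministic and add up to at least $r^{-2}/2$, so
$$\mathbb E\|\varphi_j^{\omega_j}\|_{r}^2\le\mathbb E\|G\|_{r}^2+12H\delta_jr\le\mathbb E\|G\|_{r}^2+\beta^2/L.$$
Since $r_j$ decreases, induction gives $\mathbb E\|\varphi_j^{\omega_j}\|_{r_j}^2\le3\beta^2$ for all $j\ge1$. As $b=\mathbb E_Z[Z\varphi_L^{\omega_L}(Z)]$, the ideal process has $\mathbb E\|b\|^2\le3\beta^2$.

**Staying in $\mathcal C$.** If $u\notin\mathcal C$, convexity puts at least one of $u\pm sz$ outside $\mathcal C$ for every $z$. In that case $J\ge\Lambda\delta_j/2$.

Let $J_i$ be the value of $J$ after $i$ steps of the stage. By (4),
$$J_i+(r^{-2}-i)\frac{r}{2H}\|G\|_r^2$$
is a nonnegative supermartingale. Its initial expectation is at most $3\delta_j+36L\delta_j\le39L\delta_j$. By the maximal inequality, $u$ leaves $\mathcal C$ in some stage with probability at most $78L^2/\Lambda<1/5$.

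**The actual process.** Suppose that $Z$ and the centres of both states lie in $\mathcal C$. Then all four evaluation points lie in $2\mathcal C$. By (C2), the contribution of $f$ to each of the two difference quotients is within $2\zeta$ of $\langle f,\Gamma Z\rangle$. Thus
$$|\mathbb E[\hat h\mid Z,\text{past}]-h(Z)|\le4\zeta/H.$$
By (2) and Bernstein's inequality, an average of $t$ plays at level $\delta'$ deviates from its mean by more than $\delta'$ with probability at most $2\exp(-0.3\,t\,\delta'^q)$. So clipping occurs with probability at most $8\zeta$.

The number of steps, $|\hat h|$, $1/H$, $\|b\|$ and $1/\beta$ are all at most $T^{O(1)}$, with exponents independent of $C_0$. One attempt can therefore be coupled with the ideal process, up to the first exit from $\mathcal C$, with failure probability $T^{O(1)}\zeta$.

For large $C_0$, an attempt is completed with probability at least $\frac12$, and $\mathbb E[\|b\|^2;\text{completed}]\le3.5\beta^2$. Attempts are independent, so the output has $\mathbb E\|b\|^2\le7\beta^2$. Stage $j$ uses $\tilde O(r_j^{-2}\delta_j^{-q})=\tilde O(\beta^{-4}\delta_j^{4-q})$ rounds, with $\delta_*<\delta_j\le\delta$. □

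## B Proofs of Lemma and Theorem regarding Algorithm 2

### B.1 Finding a chart

**Lemma 8.** *Let $V\succeq I/T$ be a bounded operator on $\mathcal H$. Suppose that $N\subset\mathcal X$ has size $\lceil e^m\rceil$, with $m\ge2$, and its features are $R$-separated in $\|\cdot\|_{V^{-1}}$. Then $N$ carries a chart of some dimension $1\le n\le D$ with*
$$\|\Gamma v\|_{V^{-1}}\ge32\sqrt{Dm}\,\|v\|/n\quad\text{for all }v.$$

*Proof.* Take $E$ from Lemma 11. Each $V^{-1/2}\phi(a)$ is within $\sqrt{2D}$ of $E'=V^{-1/2}E$. The projections of these points on $E'$ are therefore $R/2$-separated.

For $z\in E'$, let $\Phi(z)=\phi(a)$, where $a\in N$ maximizes $\langle z,V^{-1/2}\phi(a)\rangle$. With $Z$ standard Gaussian on $E'$, put $G=\mathbb E[\Phi(Z)Z^\top]$. By Sudakov's inequality, the singular values $s_1\ge s_2\ge\dots$ of $V^{-1/2}G$ satisfy
$$\sum_is_i\ge\mathbb E\langle Z,V^{-1/2}\Phi(Z)\rangle\ge cR\sqrt m.$$
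There are at most $D$ of them, so some $n_0$ has $n_0s_{n_0}\ge cR\sqrt m/(1+\ln D)$. Let $E_0$ be the span of the first $n_0$ right singular vectors.

*Linearization.* Set $\zeta_0=\zeta/7$ and $l=\lceil3\ln(1/\zeta_0)\rceil$. Polynomials of degree at most $l$ satisfy Bernstein's inequality $|P'(0)|\le2l\max_{[-1/2,1/2]}|P|$. By the Hahn–Banach theorem, there is a signed measure $\lambda$ on $[-\frac12,\frac12]$, of total variation at most $2l$, with $\int r^i\,d\lambda=\mathbb 1\{i=1\}$ for $0\le i\le l$.

The function $\Psi=(2l)^{-1}\int U_r\Phi\,d\lambda(r)$ takes values in $\mathcal K=\operatorname{conv}(\pm\phi(N))$. With $\Gamma=G/(6l)$, its Hermite expansion gives
$$\mathbb E\|\Psi(Z)-3\Gamma Z\|^2\le4^{-l}.$$
Hence the symmetric convex set $\mathcal C_0=\{z:\operatorname{dist}(3\Gamma z,\mathcal K)\le\zeta_0\}$ has Gaussian measure at least $1-\zeta_0$. Also $\|\Gamma\|_{\rm HS}\le1$ by Bessel's inequality.

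Choose mixed actions $\pi_z^0$ measurably so that $\phi(\pi^0_z)$ is the point of $\mathcal K$ nearest to $\Gamma z$. For $z\in3\mathcal C_0$, the distance is at most $\zeta_0$.

*Restriction.* Let $S$ be the matrix of Lemma 12 for $\pi^0$. Since $\operatorname{tr}S\le4m$, there is a subspace $E_1\subset E_0$ of dimension $n\ge n_0/2$ on which $v^\top Sv\le8m\|v\|^2/n_0$. Write $Z=Z_1+Z_2$ along $E_1$ and its complement in $E'$. Restrict $\Gamma$ to $E_1$, and set
$$\mathcal C=\mathcal C_0\cap E_1,\qquad\pi_z=\mathbb E\,\pi^0_{z+Z_2}.$$

Each $Z_i$ is the midpoint of two standard Gaussians on $E'$, so $\mathbb P(Z_i\notin\mathcal C_0)\le2\zeta_0$. This gives (C1).

For $z\in2\mathcal C$, split according to the symmetric event $\{Z_2\in\mathcal C_0\}$, on which $\Gamma Z_2$ has mean zero. This gives (C2):
$$\|\phi(\pi_z)-\Gamma z\|\le\zeta_0+2\zeta_0(1+\|\Gamma z\|)\le7\zeta_0.$$

For a unit vector $v\in E_1$, the Cauchy–Schwarz inequality gives (C3):
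$$\mathbb E[\langle v,Z_1\rangle e(\pi_{Z_1})]=\mathbb E[\langle v,Z\rangle e(\pi^0_Z)]\le(v^\top Sv)^{1/2}\le\sqrt{8m/n}.$$

Finally, $\|\Gamma v\|_{V^{-1}}\ge s_{n_0}/(6l)$, which is at least $32\sqrt{Dm}/n$ when $C_1$ is large. □

### B.2 Designs

Fix $T^{-1/2}\le\delta_*\le\delta\le1$. A *design* on $A$ at level $\delta$ is a finite list of blocks $(\alpha_i,\mu_i,w_i,o_i)$. The weights $\alpha_i\ge0$ sum to at most one, and each $\mu_i$ is a sub-probability measure on $A$. The map $w_i:A\to\mathbb R^{n_i}$ vanishes off the support of $\mu_i$ and satisfies
$$\sum_aw_i(a)w_i(a)^\top/\mu_i(a)\preceq I.\tag{5}$$
The offset $o_i$ is a known vector in $\mathbb R^{n_i}$. Define
$$M_i=\sum_aw_i(a)\phi(a)^*,\qquad V=\frac IT+\sum_i\alpha_iM_i^*M_i,$$
$$b_i=o_i+\sum_aw_i(a)(g_\delta-f)(a),\qquad\mathcal B^2=\sum_i\alpha_i\|b_i\|^2.$$
By (5) and Cauchy–Schwarz, $M_i^*M_i\preceq\sum_a\mu_i(a)\phi(a)\phi(a)^*$.

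**Lemma 9.** *Given a design and at most $e^{4m}$ vectors $v\in\mathcal H$, one can estimate all $\langle f,v\rangle$ in $\tilde O(m\delta^{2-q}\delta_*^{-2})$ rounds. With probability at least $1-1/T$, every error is at most $\|v\|_{V^{-1}}(2\delta_*+\mathcal B)$.*

*Proof.* Put $c_i=M_iV^{-1}v$, so that $\sum_i\alpha_i\|c_i\|^2\le\|v\|_{V^{-1}}^2$. Draw $(i,a)$ with probability $\alpha_i\mu_i(a)$ and play $a$ at level $\delta$. Let $X$ be the record times $\langle c_i,w_i(a)\rangle/\mu_i(a)$, with $X=0$ if nothing is drawn.

By (2) and (5), $\mathbb EX^2\le\delta^{2-q}\|v\|_{V^{-1}}^2$. Moreover,
$$\mathbb EX+\sum_i\alpha_i\langle c_i,o_i\rangle-\langle f,v\rangle=\sum_i\alpha_i\langle c_i,b_i\rangle-\frac{\langle f,V^{-1}v\rangle}{T},$$
whose absolute value is at most $\|v\|_{V^{-1}}(\mathcal B+T^{-1/2})$.

The same plays serve all $v$. Estimate $\mathbb EX$ by the median of $\lceil16m+4\ln T\rceil$ group means, each based on $\lceil8\delta^{2-q}\delta_*^{-2}\rceil$ draws. By Chebyshev's and Hoeffding's inequalities, the error exceeds $\delta_*\|v\|_{V^{-1}}$ with probability at most $e^{-4m}/T$. A union bound finishes the proof. □

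**Lemma 10.** *For $m\ge2$, one can construct a design with $\mathbb E\mathcal B^2\le2\delta_*^2$ such that $A$ splits into at most $e^m$ cells of $V^{-1}$-diameter at most $2R$. The expected number of rounds is*
$$\tilde O\big(D^2m^{-2}\delta_*^{-4}\max\{\delta_*^{4-q},\delta^{4-q}\}\big).$$

*Proof.* Start with the empty design. While $A$ contains an $R$-separated set of size $\lceil e^m\rceil$, take the chart of Lemma 8 and run Algorithm 1 on it. From the output define
$$w(a)=s^{-1}\mathbb E_Z[Z\pi_{u+sZ}(a)],\qquad\mu(a)=\mathbb E_Z|\pi_{u+sZ}(a)|.$$
By Lemma 12, $S=\sum_aw(a)w(a)^\top/\mu(a)$ has trace at most $16m$. Let $P$ project onto its eigenvectors with eigenvalue at most $32m/n$, so that $\operatorname{rank}P\ge n/2$. Add the block
$$\Big(\frac n{8D},\ \mu,\ \sqrt{\tfrac n{32m}}\,Pw,\ \sqrt{\tfrac n{32m}}\,Po\Big),$$
which satisfies (5).

Let $M=\sum_aw(a)\phi(a)^*$. For a unit vector $v$,
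$$M^*v-\Gamma v=s^{-1}\mathbb E_Z\big[\langle Z,v\rangle\big(\phi(\pi_{u+sZ})-\Gamma(u+sZ)\big)\big].$$
The vector in parentheses has norm at most $\zeta$ if $Z\in\mathcal C$, and at most $3+\|\Gamma Z\|$ always. Hölder's inequality gives $\|M^*v-\Gamma v\|\le12\zeta^{1/4}$. Hence $\|M^*v\|_{V^{-1}}\ge16\sqrt{Dm}/n$.

The new block therefore satisfies $\alpha_iM_iV^{-1}M_i^*\succeq P$, and it raises $\ln\det(TV)$ by at least $(n/2)\ln2\ge n/3$. By Lemma 11, at every stage,
$$\sum_in_i/3\le\ln\det(TV)\le D+\sum_in_i/8.$$
Thus $\sum_in_i\le5D$ and $\sum_i\alpha_i\le1$, and the process stops. A maximal $R$-separated set then gives the partition.

Lemma 3 has $\beta^2=8m\delta_*^2/n_i$, so $\mathbb E\|b_i\|^2\le\frac74\delta_*^2$ given the earlier blocks. This bounds $\mathbb E\mathcal B^2$. Summing the costs in Lemma 3, with $\sum_in_i^2\le25D^2$, bounds the number of rounds. □

### B.3 The estimation routine and proof of Lemma 4

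Set
$$\delta_*=\frac{\Delta}{C_2R\ln T},\qquad m_j=2^{j-1}\lceil D^{2/3}\rceil\quad(1\le j\le J),$$
where $J$ is the first index with $m_J\ge D\ln T$. For each $j$, apply Lemma 10 with $m=m_j$ and $\delta=\delta_*m_j^{3/2}/D$, which lies in $[\delta_*,1]$. Denote the resulting operator and bias by $V_j$ and $\mathcal B_j$.

The common refinement of the first $j$ partitions has at most $e^{2m_j}$ cells. Let $a_j(x)$ be a fixed representative of the cell containing $x$, and put $a_{J+1}(x)=x$. The increments
$$\phi(a_{j+1}(x))-\phi(a_j(x))$$
take at most $e^{4m_j}$ values and have $V_j^{-1}$-norm at most $2R$. Estimate $f$ on them by Lemma 9 with design $j$.

To estimate $f(a_1(x))$, take the $T$ greedy points of Lemma 11, chosen within $A$. Each forms a block with $\alpha=1/T$, a point mass $\mu$, $w=1$ at that point, and $o=0$. At level $\delta_*$, this design has $\mathcal B_0\le\delta_*$ and $\|\phi(x)\|_{V_0^{-1}}\le R$ on $A$. Apply Lemma 9 with $m=m_1$, and add all the estimates along the chain.

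By Markov's inequality, $\sum_{j=0}^J\mathcal B_j\le15(J+1)\delta_*$ with probability at least $0.9$. If all applications of Lemma 9 also succeed, the error at every $x$ is at most $34R(J+1)\delta_*\le\Delta$.

The base design costs $\tilde O(D^{2/3}\delta_*^{-q})$ rounds. For $m=m_j$, put $\varrho=m^{3/2}/D$. Lemmas 9 and 10 together cost
$$\tilde O\Big(\delta_*^{-q}\max\{D^2/m^2,\ m\varrho^{2-q}\}\Big),$$
because $D^2m^{-2}\varrho^{4-q}=m\varrho^{2-q}$. Both terms in the maximum are powers of $m\in[D^{2/3},2D\ln T]$, so they are largest at an endpoint. The total expected cost is therefore
$$\tilde O\big(\delta_*^{-q}\max\{D^{2/3},D^{2-q/2}\}\big)=\tilde O(D^{\kappa q}\Delta^{-q}).$$

Abort, returning zero, if ten times this bound is exceeded. The run then succeeds with probability at least $3/4$. The routine returns the pointwise median of $O(\ln T)$ independent runs. □

### B.4 Proof of Theorem 5

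By Lemma 11, the projections of the initial features $\phi(A)$ on $E$ are $2\sqrt{D/T}$-separated in the unit ball. Hence $|A|\le(1+\sqrt{T/D})^D\le T^D$, which bounds the number of calls. Restricting play to $A$ costs at most $5\sqrt{DT}$.

With probability at least $1-1/T$, Lemma 4 succeeds in every phase. A best action of the initial set then survives. Actions played in phase $\Delta$ have gap at most $8\Delta$ from it, and those played after the last phase have gap at most $8\Delta_{\min}$.

Split the phases at $\bar\Delta=D^\kappa T^{-1/q}$. The regret is at most
$$O\big(T\bar\Delta+T\Delta_{\min}\big)+\sum_{\Delta\ge\bar\Delta}\tilde O(D^{\kappa q}\Delta^{1-q})=\tilde O(D^\kappa T^{1/p}).$$
Undoing the normalization gives the theorem. □

## C Proof of Theorem 6

Taking $c$ small makes $d$, $T$ and $\ell$ as large as needed. Define
$$K=d^{2/q}\ell^{1-2/q},\qquad\Delta^q=c_1d^qK^{2-q}/T,$$
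$$\rho=5\sqrt{K/d},\qquad\delta_1=24\Delta\sqrt{K\ell}/d,\qquad\delta_2=15\Delta K/d,$$
where $c_1$ is a small constant. Then $\Delta\le1$, $K\ge\ell$, $K\ell\ge d\ln T$, and $K/d$ is small. Also
$$T\Delta=c_1^{1/q}\,d^{2/q}T^{1/p}(d/\ell)^{(1-2/q)^2}.$$
It suffices to force regret $T\Delta/4$ with action norms, $B$ and $\nu$ bounded by constants. Rescaling the actions and rewards then gives the stated normalization.

**The instance.** Draw $\theta$ and $n=\lceil e^{3\ell}\rceil$ centres $u_1,\dots,u_n$ independently from $\mathcal N(0,I/d)$. Let $[v]$ be the point of $d^{-1}\mathbb Z^d$ nearest to $v$. Put
$$\mathcal X_0=\{x\in d^{-1}\mathbb Z^d:\min_i\|x-u_i\|\le\rho\},\qquad\mathcal X=\mathcal X_0\cup\{[\theta]\},\qquad f(x)=\Delta\langle\theta,x\rangle.$$

For $x\in\mathcal X_0$, write $x=v_1+v_2$, where $v_1$ is the nearest centre. We call $v_1$ the *owner* of $x$. The reward is a sum $Y_1+Y_2$ of independent terms. If $|f(v_i)|\le\delta_i$, let
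$$Y_i=\delta_i^{-q}\,I_i\,\big(f(v_i)+\delta_i\xi_i\big),\qquad I_i\sim\operatorname{Bernoulli}(\delta_i^q),\quad\xi_i\sim\mathcal N(0,1).\tag{6}$$
Otherwise let $Y_i=f(v_i)$. An action outside $\mathcal X_0$ has no noise.

Each action has a fixed law with mean $f(x)$. Since $p+q=pq$, rule (6) gives $\mathbb E|Y_i|^p\le2$, so the central moments are bounded by a constant. With probability at least $0.99$, all centres have norm at most $2$ and $0.9\le\|\theta\|\le2$. On this event the instance has the required bounds.

**An ideal run.** Run the algorithm with calls answered over $\mathcal X_0$ and with (6) always used. Let $\mathcal G_t$ be generated by the centres, the algorithm's random seed, the indicators $I_i$ of all rounds, and the values $Y_1,Y_2$ up to round $t$. Given $\mathcal G_t$,
$$\theta\sim\mathcal N(\theta_t,\Omega_t^{-1}/d),\qquad\Omega_t=I+\sum_{t'\le t}\sum_{i=1}^2I_{t',i}\frac{\Delta^2}{d\delta_i^2}v_{t',i}v_{t',i}^\top.$$
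The matrices $S_t=I-\Omega_t^{-1}$ are predictable and increasing, with $0\preceq S_t\preceq I$. Given $\mathcal G_{t-1}$, the increment $\theta_t-\theta_{t-1}$ is $\mathcal N(0,(S_t-S_{t-1})/d)$.

Using $\mathbb E\max_i\|u_i\|^2\le4$ and $d\ell^{q/2-1}=K^{q/2}$,
$$d\,\mathbb E\|\theta_T\|^2=\mathbb E\operatorname{tr}S_T\le\frac{T\Delta^2}{d}\big(4\delta_1^{q-2}+\rho^2\delta_2^{q-2}\big)=O(c_1K).$$
Choose $c_1$ so that this is at most $K/100$. By Markov's and Doob's inequalities, with probability at least $0.98$,
$$\operatorname{tr}S_t\le K\quad\text{and}\quad\|\theta_t\|^2\le K/d\quad\text{for all }t.\tag{7}$$
We now show that the real and ideal runs agree with probability at least $1/2$.

**Step 1: the second components have small means.** Given $\mathcal G_{t-1}$, the variable $\langle v_{t,2},\theta-\theta_{t-1}\rangle$ is a centred Gaussian with variance at most $\rho^2/d$. Except with probability $2/T$, all these variables have absolute value at most $2\rho\sqrt{\ln T/d}$. On (7), we get $|f(v_{t,2})|\le3\Delta\rho\sqrt{K/d}=\delta_2$ for all $t$.

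**Step 2: the owners have small means.** Let $G$ be a matrix whose columns are $d$ distinct centres. The function
$$\sup\{\|S^{1/2}G\|_F:0\preceq S\preceq I,\ \operatorname{tr}S\le K\}$$
is $1$-Lipschitz in $G$ and has mean at most $\sqrt K\,\mathbb E\|G\|_{\rm op}\le2\sqrt K$. By Gaussian concentration, it exceeds $5\sqrt K$ with probability at most $e^{-9dK/2}$. There are at most $e^{4\ell d}$ choices of $G$. So, except with probability $e^{-dK/2}$, every such $S$ has fewer than $d$ centres $u$ with $u^\top Su>25K/d$.

*Activate* a centre $u$ at the first round $\tau$ in which it owns $x_\tau$ or $u^\top S_\tau u>25K/d$. Activation is predictable. On the preceding event and (7), at most $T+d\le2T$ centres are activated.

The martingale $\langle u,\theta_t\rangle$, stopped just before activation, has conditionally Gaussian increments of total variance at most $25K/d^2$. Its final absolute value exceeds $20\sqrt{K\ell}/d$ with probability at most $2e^{-8\ell}$. A union bound covers all $n$ centres.

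For each of the first $2T$ activated centres, $\langle u,\theta-\theta_{\tau-1}\rangle$ is a centred Gaussian given $\mathcal G_{\tau-1}$, with variance at most $\|u\|^2/d$. Except with probability $4/T$, all these variables have absolute value at most $2\|u\|\sqrt{\ln T/d}$. When $\|u\|\le2$, this is at most $4\sqrt{K\ell}/d$.

Every owner of a played action is activated. Therefore $|f(v_{t,1})|\le\delta_1$ for all $t$.

**Step 3: no call finds $[\theta]$.** Consider the $j$-th call of the ideal run, made after round $t$. This $t$ is a stopping time, and the submitted function is $\mathcal G_t$-measurable. Together with the tie-breaking rule, it orders the grid. Let $\mathcal E_j$ be the event that (7) holds at time $t$ and $[\theta]$ ranks strictly above every point of $\mathcal X_0$.

Draw an independent $u_0\sim\mathcal N(0,I/d)$ and set
$$\theta'=\theta_t+\Omega_t^{-1/2}u_0.$$
Given $\mathcal G_t$, the vectors $\theta$ and $\theta'$ have the same law. We may therefore replace $\theta$ by $\theta'$ when computing $\mathbb P(\mathcal E_j)$. Since $(I-\Omega_t^{-1/2})^2\preceq S_t$,
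$$\|[\theta']-u_0\|\le\frac1{2\sqrt d}+\|\theta_t\|+\|S_t^{1/2}u_0\|.$$
When (7) holds at time $t$, Gaussian concentration bounds this by $\rho$ except with probability $e^{-2K}$.

Now consider an augmented ideal run with centres $u_0,u_1,\dots,u_n$ and the same $\theta$, seed and noise variables. It agrees with the original ideal run until a call returns an action owned by $u_0$. Suppose that $[\theta']$ is within $\rho$ of $u_0$ and ranks above all of $\mathcal X_0$. Then such a return occurs at or before call $j$.

The augmented run is symmetric in its $n+1$ centres, and at most $Q$ of them own a returned action. The probability that $u_0$ does is at most $Q/(n+1)$. Hence
$$\sum_j\mathbb P(\mathcal E_j)\le Qe^{-2K}+\frac{Q^2}{n+1}\le2e^{-\ell}.$$

**Conclusion.** All the good events hold together with probability at least $1/2$. On their intersection, the instance has the required bounds, every call has the same answer over $\mathcal X$ as over $\mathcal X_0$, and every reward follows (6). So the real and ideal runs coincide.

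Every played action then has $f(x_t)\le\delta_1+\delta_2\le\Delta/4$, while $f([\theta])\ge3\Delta/4$. The regret is at least $T\Delta/2$. By averaging, some fixed admissible instance has expected regret at least $T\Delta/4$. □

## D Technical Lemmas

We use three standard Gaussian facts [18].

- *Sudakov's inequality:* an $r$-separated finite set $N$ in Euclidean space satisfies $\mathbb E\max_{v\in N}\langle Z,v\rangle\ge cr\sqrt{\ln|N|}$.
- *Concentration:* a $1$-Lipschitz function of $Z$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- *Operator norm:* a $d\times d$ standard Gaussian matrix has expected operator norm at most $2\sqrt d$.

**Lemma 11.** *Choose $T$ points greedily by maximal posterior variance, with unit regularization, and let $W=I+\sum_t\phi(x_t)\phi(x_t)^*$. Then:*

1. *$\sup_x\|\phi(x)\|_{W^{-1}}^2\le D/T$.*
2. *Every finitely supported measure $\mu\ge0$ satisfies $\ln\det\big(I+T\sum_a\mu(a)\phi(a)\phi(a)^*\big)\le D+D\|\mu\|_1$.*
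3. *There is a subspace $E$ of dimension at most $D$ with $\operatorname{dist}(\phi(x),E)^2\le2D/T$ for all $x$.*

*Proof.* Let $\sigma_t^2\le1$ be the variance selected at step $t$. Variances decrease with more data, so
$$T\sup_x\|\phi(x)\|_{W^{-1}}^2\le\sum_t\sigma_t^2\le\frac{\sum_t\ln(1+\sigma_t^2)}{\ln2}=\frac{\ln\det W}{\ln2}\le\frac{2\gamma_T}{\ln2}\le D.$$
Part 2 follows from $\ln\det(I+X)\le\ln\det(W+X)\le\ln\det W+\operatorname{tr}(W^{-1}X)$ for $X\succeq0$. For part 3, let $E$ be spanned by the eigenvectors of $W$ with eigenvalue at least $2$. □

**Lemma 12.** *Let $(\pi_z)$ be a measurable family of mixed actions on $\lceil e^m\rceil$ points, with $m\ge2$. Put $w(a)=\mathbb E[Z\pi_Z(a)]$ and $\mu(a)=\mathbb E|\pi_Z(a)|$. Then $S=\sum_{a:\mu(a)>0}w(a)w(a)^\top/\mu(a)$ has trace at most $4m$.*

*Proof.* For any event $\mathcal E$, Jensen's inequality and the Gaussian moment generating function give
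$$\|\mathbb E[Z\mid\mathcal E]\|^2\le2\ln(1/\mathbb P(\mathcal E)).$$
Let $O$ be the signed action drawn from $\pi_Z$, or the empty outcome. By Cauchy–Schwarz over the two signs, $\operatorname{tr}S\le\mathbb E\|\mathbb E[Z\mid O]\|^2$. This is at most twice the entropy of $O$, and hence at most $2\ln(2\lceil e^m\rceil+1)\le4m$. □
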